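# Composite Likelihood Bayesian Information Criteria for Model Selection Under Latent Gaussian Dependence

Claude

*Autonomous unpublished manuscript*

The high-dimensional theory of the composite likelihood Bayes information criterion (CL-BIC) assumes independent units, although composite likelihood is often applied to one realization of a dependent field. We prove selection consistency when the $n$ units are conditionally independent given a latent Gaussian vector on which their laws depend smoothly. The latent covariance matrix is arbitrary, apart from a possibly diverging bound $\Lambda$ on its largest eigenvalue. We assume uniform tail, curvature, and signal conditions, and we use population degrees of freedom. For $P$ parameters, bounded model size, and bounded scores, the penalty threshold of Gao and Song remains valid when $\Lambda^2\log P=o(n)$. For $P\ge\sqrt n$, this condition cannot be weakened over the class of models considered. A penalty correction of sharp order restores consistency whenever $\Lambda\log(nP)=o(n)$. Diverging model sizes and subexponential scores are covered under explicit growth conditions.

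KEY WORDS: Consistency; Long-range dependence; Model selection; Pseudo-likelihood; Spatial data.

## 1. INTRODUCTION

Composite likelihood (Lindsay 1988) replaces an intractable joint density by a product of low-dimensional ones. It is most needed when all the observations are linked, as in spatial probit models (Heagerty and Lele 1998) and models with crossed random effects. Such data contain no independent replicates, and their correlations need not be summable.

Varin and Vidoni (2005) introduced an Akaike-type criterion for composite likelihood. Gao and Song (2010) combined its effective degrees of freedom with the extended BIC of Chen and Chen (2008). They proved that the resulting CL-BIC is consistent for independent and identically distributed units, $P=O(n^\kappa)$ parameters, and models of bounded size $K$. Their condition on the tuning constant is $\gamma>\varpi-1/(2\kappa)$, where $\varpi$ is an eigenvalue ratio. Gao and Carroll (2017; Theorem 3 of the arXiv version) allowed $K^4\log P=o(n)$ and a diverging true model, with a penalty multiplier above $6\varpi\log P$. Their units are again independent.

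Work on dependent data has addressed other questions. Ing and Wei (2006) studied linear regression with long-memory errors, Chang, Huang, and Ing (2014) studied Gaussian geostatistical regression, and Ing (2020) obtained prediction rates in high-dimensional linear models. Csiszár and Talata (2006) estimated the neighborhood of a Markov field by penalized pseudolikelihood. Choiruddin, Coeurjolly, and Waagepetersen (2021) proposed a composite BIC for point processes with a fixed set of covariates. We know of no result that determines how much dependence the high-dimensional CL-BIC tolerates.

The effective degrees of freedom already account for the variance of the score. Consistency, however, depends on score deviations whose probability is about $1/P$, and dependence can alter these more than it alters the variance. This article has three aims: (1) to prove the Gao–Song theorem, with the same threshold, under latent Gaussian dependence with no stationarity or mixing condition; (2) to find the order of dependence at which that threshold fails, for bounded scores and bounded $K$; and (3) to correct the criterion beyond that point. The main tool is a Bernstein inequality for composite sums whose leading term is the true variance.

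Section 2 defines the criterion and Section 3 states the consistency theorems. Section 4 gives examples and lower bounds, and Section 5 discusses the limitations. Proofs are in the Appendix.

## 2. COMPOSITE LIKELIHOOD BAYESIAN INFORMATION CRITERION

### 2.1 Composite Likelihood

We observe units $Y_1,\dots,Y_n$, each of which may be a vector, and write $Y_A=(Y_i)_{i\in A}$. The constants $M\ge1$ and $\nu\in[0,1]$ are fixed. All other objects may depend on $n$. The composite log-likelihood is

$$
\mathrm{cl}(\theta)=\sum_{A\in\mathcal A}w_A\ell_A(\theta;Y_A),\qquad 1\le|A|\le M,\quad w_A>0,\quad \sum_{A\ni i}w_A\le1\ \text{ for all } i. \tag{1}
$$

In particular, $\sum_Aw_A\le n$. The setting of Gao and Song corresponds to singletons $A=\{i\}$, with $\ell_{\{i\}}$ the whole composite log-likelihood of unit $i$. Form (1) also covers overlapping pairs of neighbors, all pairs with weights $1/(n-1)$, and conditional likelihoods on bounded neighborhoods.

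The parameter set $\Theta\subseteq[-M,M]^P$ is compact and convex. For a model $s\subseteq\{1,\dots,P\}$, let $d_s=|s|$ and let $\Theta_s$ be the set of points of $\Theta$ supported on $s$. The model space $\mathcal S$ is any collection of models with $d_s\le K$ and $\Theta_s\ne\emptyset$, where $1\le K\le P$. It contains the support $T$ of the true parameter $\theta_0$. Let $\hat\theta_s$ maximize $\mathrm{cl}$ over $\Theta_s$.

### 2.2 Bayes Information Criterion

Let $U_s$ be the gradient of $\mathrm{cl}$ at $\theta_0$ in the coordinates $s$. For $s\supseteq T$, put

$$
H_s=-\mathrm E\nabla_s^2\mathrm{cl}(\theta_0),\qquad V_s=\mathrm{var}(U_s),\qquad d_s^*=\mathrm{trace}(H_s^{-1}V_s).
$$

The variance is taken under the joint law of all the units. For $s\not\supseteq T$, the usual definition evaluates the trace at the pseudo-true parameter, and we use only that $d_s^*\ge0$. For $\gamma\ge0$ and $a\ge0$, define

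$$
\text{CL-BIC}_a(s)=-2\,\mathrm{cl}(\hat\theta_s)+(d_s^*+a\,d_s)\,b_n,\qquad b_n=\log n+2\gamma\log P. \tag{2}
$$

The choice $a=0$ gives exactly the CL-BIC of Gao and Song. The term $a\,d_s$ is our correction for strong dependence.

## 3. MODEL SELECTION CONSISTENCY

Let $S_-=\{s\in\mathcal S:s\not\supseteq T\}$ and $S_+=\{s\in\mathcal S:s\supsetneq T\}$ be the under-fitting and over-fitting models. Write $\bar s=s\cup T$ and $L=\log(nP)$. The Euclidean, $\ell_1$, and $L^p$ norms are $|\cdot|$, $|\cdot|_1$, and $\|\cdot\|_p$. Our first assumption replaces independence.

**Assumption 1.** There is a centered Gaussian vector $Z=(Z_1,\dots,Z_n)$, with finite-dimensional blocks, whose covariance matrix $\Sigma$ has largest eigenvalue at most $\Lambda$, where $\Lambda\ge1$. Given $Z$, the units are independent with densities $q_i(\cdot\mid Z_i)$. The map $z\mapsto q_i(\cdot\mid z)$ is twice continuously differentiable into $L^1$, and its first two derivatives in any unit direction have $L^1$ norm at most $M$. Moreover, for all $z$ and $\tilde z$,

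$$
\int \frac{q_i(\cdot\mid \tilde z)^2}{q_i(\cdot\mid z)}\le\exp(M|\tilde z-z|^2). \tag{3}
$$

Independent units with arbitrary laws satisfy Assumption 1 with $\Lambda=1$, since $q_i$ need not depend on $z$. The assumption also holds when $Y_i$ is any measurable function of $Z_i+e_i$ and further independent noise, where the $e_i$ are independent $N(0,\sigma^2I)$ and $\sigma>0$ is fixed. Indeed, the conditions hold for the Gaussian shift family, and passing to a function increases neither $L^1$ norms nor the integral in (3). Logistic models with Gaussian random effects are included as well.

**Assumption 2.** For each $s\in\mathcal S$, every $\ell_A$ is three times continuously differentiable in the coordinates $\bar s$ near $\Theta_{\bar s}$. For all $j,k,l\in\bar s$, $\theta\in\Theta_{\bar s}$, and $p\ge1$,

$$
\|\partial_j\ell_A(\theta_0)\|_p\le Mp^\nu,\qquad \|\partial_{jk}\ell_A(\theta)\|_p\le Mp,\qquad \|\partial_{jkl}\ell_A(\theta)\|_p\le Mp .
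$$

The values $\nu=0,\tfrac12,1$ describe bounded, sub-Gaussian, and subexponential scores.

**Assumption 3.** The set $\Theta_T$ contains every $\theta$ supported on $T$ with $|\theta-\theta_0|_1\le1/M$. For each $s\in\mathcal S$, $\mathrm EU_{\bar s}=0$, the eigenvalues of $H_{\bar s}$ and $V_{\bar s}$ are at least $n/M$, and

$$
D(\theta):=\mathrm E\{\mathrm{cl}(\theta_0)-\mathrm{cl}(\theta)\}\ge n|\theta-\theta_0|^2/M\qquad(\theta\in\Theta_{\bar s}).
$$

**Assumption 4.** $P\to\infty$ and $K^4\Lambda L=o(n)$.

Assumptions 2 and 3 correspond to the cumulant, eigenvalue, and uniqueness conditions of Gao and Song, but they are not implied by those conditions. We impose the derivative and curvature bounds on all of $\Theta_{\bar s}$. In return, we assume neither consistency nor asymptotic normality of any estimator.

We begin with under-fitting. Let $\Delta_n=\min_{s\in S_-}\min_{\theta\in\Theta_s}D(\theta)$.

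**Theorem 1.** *Under Assumptions 1–4 there is a constant $C_0$, depending only on $M$, such that $d_T^*\le C_0d_T\Lambda$ and the following holds. If*

$$
\Delta_n>C_0K\Lambda L+(d_T^*+a\,d_T)b_n \tag{4}
$$

*for all large $n$, then*

$$
\Pr\Big\{\min_{s\in S_-}\text{CL-BIC}_a(s)>\text{CL-BIC}_a(T)\Big\}\to1 .
$$

For independent units, $a=0$, bounded $K$ and $\gamma$, and polynomial $P$, condition (4) asks only that $\Delta_n\ge C\log n$ for a large constant $C$. The identifiability assumption of Gao and Song implies $\Delta_n/\log n\to\infty$.

We turn to over-fitting. For $s\in S_+$, put $J=s\setminus T$ and $m=|J|$. Partition $H_s$ according to $T$ and $J$, and define

$$
\tilde H=H_{JJ}-H_{JT}H_T^{-1}H_{TJ},\qquad G_s=\begin{pmatrix}-H_T^{-1}H_{TJ}\\ I_m\end{pmatrix}\tilde H^{-1/2}.
$$

Block inversion gives $G_sG_s'=H_s^{-1}-\mathrm{diag}(H_T^{-1},0)$. Let $\lambda_s$ and $\bar\lambda_s$ be the largest and the mean eigenvalue of $G_s'V_sG_s$, so that $m\bar\lambda_s=d_s^*-d_T^*$. Set

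$$
\varpi_n=\max_{s\in S_+}\frac{\lambda_s}{\bar\lambda_s},\qquad \delta_n=\frac{\Lambda^2}{n}\Big\{K^4\log^{2\nu}(e\Lambda)\log P+d_T^5\Big\}.
$$

The constant of Gao and Song is $\varpi=\limsup\varpi_n$.

**Theorem 2.** *Suppose that Assumptions 1–4 hold, that $\delta_n=o(1+a)$, and that*

$$
\liminf_{n\to\infty}\frac{b_n}{2\varpi_n\log P}>1. \tag{5}
$$

*Then*

$$
\Pr\Big\{\min_{s\in S_+}\text{CL-BIC}_a(s)>\text{CL-BIC}_a(T)\Big\}\to1 .
$$

*If $P=O(n^\kappa)$, condition (5) holds for every fixed $\gamma\ge0$ with $\gamma>\varpi-1/(2\kappa)$.*

Together, the two theorems give selection consistency. For bounded $K$ and bounded scores, the condition on $\delta_n$ becomes

$$
\Lambda^2\log P=o\{n(1+a)\}. \tag{6}
$$

The original CL-BIC therefore keeps its threshold when $\Lambda^2\log P=o(n)$. Under Assumption 4 alone, (6) holds with $a=\Lambda$, and even with some $a=o(\Lambda)$.

For independent units and $a=0$, the growth conditions reduce to $K^4\log(nP)+d_T^5=o(n)$. These are essentially the conditions of Gao and Carroll (2017). Under our regularity assumptions, their multiplier $6\varpi\log P$ is lowered to $2\varpi\log P$.

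## 4. EXAMPLES AND SHARPNESS

### 4.1 Multivariate Probit Model

Let $Y_i=\mathrm{sign}(x_i'\theta_0+\varepsilon_i)$. The vector $\varepsilon$ is centered Gaussian with unit variances, and the eigenvalues of its covariance matrix are at least a constant $\sigma^2>0$. Use singletons with $w_{\{i\}}=1$ and $\ell_{\{i\}}(\theta)=\log\Phi(Y_ix_i'\theta)$. Suppose that:

- $K$ and the fixed covariates are bounded;
- $\Theta$ is a centered cube of fixed side, with $\theta_0$ bounded away from its boundary;
- the eigenvalues of the Gram matrices $X_{\bar s}'X_{\bar s}/n$ are bounded away from zero.

Writing $\varepsilon=Z+e$ with $e\sim N(0,\sigma^2I)$ verifies Assumption 1. On compact intervals, $\log\Phi$ has bounded derivatives and is strongly concave. This gives Assumption 2 with $\nu=0$ and the bounds on $H_{\bar s}$ and $D$. The marginal model is correct, so $\mathrm EU_{\bar s}=0$. Finally, $V_{\bar s}\succeq\mathrm E\,\mathrm{var}(U_{\bar s}\mid Z)\succeq cX_{\bar s}'X_{\bar s}$ for a constant $c>0$. Thus Assumption 3 holds.

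Suppose now that the sites fill a cube in $\mathbb Z^d$ and the correlations are $O(|i-j|^{-\alpha})$ with $0<\alpha<d$, so they need not be summable. Bounding row sums gives $\Lambda=O(n^{1-\alpha/d})$. Let $P\to\infty$, and assume (4) and (5). The original CL-BIC is then consistent if $\alpha>d/2$ and $\log P=o(n^{2\alpha/d-1})$. With $a$ as in (6), the criterion is consistent for every $\alpha\in(0,d)$ if $\log P=o(n^{\alpha/d})$. The value $\alpha=d/2$ is also where the central limit theorem ends for functionals of Hermite rank two (Dobrushin and Major 1979; Breuer and Major 1983).

When $K$ and $\gamma$ are bounded, $a=O(\Lambda)$, and $\log n=O(\log P)$, the right side of (4) is $O(\Lambda\log P)$. No procedure can improve this order over our class.

**Proposition 1.** *Let $\Lambda\ge1$, $P\to\infty$, and $\Lambda L=o(n)$. There are $P$ probit models with a common design and true supports $\{1\},\dots,\{P\}$ that have the following properties. Each satisfies Assumptions 1–4 with $K=1$, $\nu=0$, and $\Delta_n\ge c\Lambda\log P$, for an absolute constant $c>0$. Every selection rule has error probability at least $1/2-o(1)$ under one of them.*

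### 4.2 Clustered Logistic Model

The next result shows that (6) is sharp.

**Theorem 3.** *Call a pair $(c,\Gamma)$ of positive constants unfavorable if the following is true. Whenever $\Lambda\ge1$, $P\to\infty$, and*

$$
\Lambda L=o(n),\qquad \Lambda^2\log P\ge cn(1+a),\qquad b_n\le\Gamma\log P,
$$

*there is a correctly specified marginal logistic regression that satisfies Assumptions 1–4 with $\nu=0$, $K=1$, $T=\emptyset$, and $\varpi_n=1$, and for which*

$$
\Pr\Big\{\min_{s\in S_+}\text{CL-BIC}_a(s)<\text{CL-BIC}_a(T)\Big\}\to1 .
$$

*(i) For every $c>0$, some pair $(c,\Gamma)$ with $\Gamma>2$ is unfavorable.*

*(ii) For every $\Gamma>0$, some pair $(c,\Gamma)$ is unfavorable.*

The proof applies along subsequences. Suppose that $P\ge\sqrt n$ and $\Lambda L=o(n)$. For any $\Gamma>2$ we can choose $\gamma\ge0$ so that $b_n=\Gamma\log P$, which satisfies (5) when $\varpi_n=1$. By Theorem 2 and part (i), condition (5) therefore rules out over-fitting throughout our class with bounded $K$ and bounded scores **if and only if** (6) holds. By part (ii), if $\Lambda^2\log P/n\to\infty$, then no fixed $\gamma$ makes the original CL-BIC consistent throughout the class. The failure occurs even though $d_s^*$ is known exactly.

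## 5. CONCLUDING REMARKS

For bounded scores and model size, the effective degrees of freedom account adequately for latent Gaussian dependence while $\Lambda=o(\sqrt{n/\log P})$. Beyond that point, the threshold is preserved by adding degrees of freedom of larger order than $\Lambda^2\log P/n$ for each parameter.

Our sharpness statements concern the worst case over the class, and a particular covariance structure may tolerate more. We do not claim that the powers of $K$ and $d_T$, or the factor $\log^{2\nu}(e\Lambda)$, are optimal. Like the theorems of Gao and Song, ours use the population value of $d_s^*$. We have not studied its estimation from one realization. If only $\Lambda$ and $M$ are known, inequality (A.5) shows that the cruder penalty $2C_0K\Lambda L\,d_s$ is consistent when $\Delta_n>C_0K(1+2d_T)\Lambda L$.

## APPENDIX

The constant $C$ depends only on $M$, and $C_\eta$ depends only on $M$ and $\eta$. Both may change from line to line.

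### A.1 Exponential Inequalities

Consider sums

$$
S=\sum_{A\in\mathcal A}w_A\,g_A(Y_A) \tag{A.1}
$$

under (1) and Assumption 1. Write $\mathrm E_z$ for expectation given $Z=z$. We use three published results.

**(F)** (Finner 1992). For independent $Y_i$, weights as in (1), and functions $h_A\ge0$,
$$\mathrm E\prod_Ah_A(Y_A)^{w_A}\le\prod_A\{\mathrm Eh_A(Y_A)\}^{w_A}.$$

**(BD)** (Boué and Dupuis 1998). Let $B$ be a finite-dimensional standard Brownian motion and let $f$ be bounded and measurable. Then
$$\log\mathrm Ee^{f(B_1)}=\sup_u\mathrm E\Big\{f(X_1)-\tfrac12\int_0^1|u_t|^2dt\Big\},\qquad X_t=B_t+\int_0^tu_r\,dr .$$
The supremum is over progressively measurable $u$ with $\mathrm E\int_0^1|u_t|^2dt<\infty$.

**(McD)** (McDiarmid 1989). Suppose that a function $Q$ of $n$ independent variables changes by at most $c$ when one variable is changed. Then $\log\mathrm Ee^{\lambda(Q-\mathrm EQ)}\le n\lambda^2c^2/8$ for all real $\lambda$.

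The first lemma is a relative of the Gaussian Hölder inequality of Chen, Dafnis, and Paouris (2015). Proving such inequalities by a variational formula follows Lehec (2013), and the change of measure below is a Harnack inequality of the kind introduced by Wang (1997).

**Lemma 1.** *With $\rho=M\Lambda$,*

$$
\log\mathrm Ee^S\le\frac1{2\rho}\sum_Aw_A\log\mathrm Ee^{2\rho g_A}. \tag{A.2}
$$

*Suppose also that $\|g_A\|_p\le\beta p$ and $\Pr(g_A\ne0)\le\zeta^4$ for all $A$ and $p\ge1$, where $0<\zeta\le1$. Then $\mathrm{var}(S)\le C\beta^2\zeta^2n\Lambda$ and, for $x>0$,*

$$
\Pr\big\{|S-\mathrm ES|>C\beta(\zeta\sqrt{n\Lambda x}+\Lambda x)\big\}\le2e^{-x}.
$$

*Proof.* First let the $g_A$ be bounded. By (F) and Jensen's inequality,

$$
\log\mathrm E_ze^S\le\Psi(z):=\rho^{-1}\sum_Aw_A\log\mathrm E_ze^{\rho g_A}.
$$

The Cauchy–Schwarz inequality and (3) give

$$
\log\mathrm E_{\tilde z}e^{\rho g_A}\le\tfrac12\log\mathrm E_ze^{2\rho g_A}+\tfrac M2\sum_{i\in A}|\tilde z_i-z_i|^2 .
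$$

Summing and using (1),

$$
\Psi(\tilde z)\le\frac1{2\rho}\sum_Aw_A\log\mathrm E_ze^{2\rho g_A}+\frac{|\tilde z-z|^2}{2\Lambda}.
$$

Apply (BD) to $\Psi(\Sigma^{1/2}\,\cdot)$, with $\tilde z=\Sigma^{1/2}X_1$ and $z=\Sigma^{1/2}B_1$. Since $|\tilde z-z|^2\le\Lambda\int_0^1|u_t|^2dt$, the last term is absorbed by the cost of $u$. Jensen's inequality yields (A.2). For unbounded $g_A$, clip them at $\pm k$ and let $k\to\infty$, using Fatou's lemma on the left and dominated convergence on the right.

Under the additional hypotheses, for $|\lambda|\le1/(C\beta)$,

$$
\log\mathrm Ee^{\lambda(g_A-\mathrm Eg_A)}\le\tfrac12\lambda^2\,\mathrm E\big(g_A^2e^{|\lambda g_A|}\big)\le C\lambda^2\beta^2\zeta^2,
$$

where the last step is Cauchy–Schwarz. By (A.2), $\log\mathrm Ee^{\lambda(S-\mathrm ES)}\le C\lambda^2\beta^2\zeta^2n\Lambda$ for $|\lambda|\le1/(C\beta\Lambda)$. Letting $\lambda\to0$ bounds the variance, and Chernoff's inequality bounds the tails. ∎

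Lemma 1 uses $n\Lambda$ in place of the true variance, so it cannot give the threshold (5). The next lemma removes this loss. The principle that a small Hessian makes a function of a Gaussian vector nearly normal is due to Chatterjee (2009). The conditional step uses an exponential supermartingale as in Freedman (1975).

**Lemma 2.** *For $\eta\in(0,1)$, if $|g_A|\le\epsilon\le1/(C_\eta\Lambda)$ for all $A$, then*

$$
\log\mathrm Ee^{S-\mathrm ES}\le\tfrac12(1+\eta)\,\mathrm{var}(S)+C_\eta n\Lambda\epsilon^4 .
$$

*Proof.* It suffices to obtain the factor $1+C\eta$ when $\eta\le1/8$ and $M^3\Lambda\epsilon\le\eta$. Put $F(z)=\mathrm E_zS$ and $v(z)=\mathrm{var}_z(S)$.

*Step 1: the conditional law.* Fix $z$. Let $\xi_i$ be the martingale differences of $S$ as $Y_1,\dots,Y_n$ are revealed. Only sets containing $i$ contribute to $\xi_i$, so $|\xi_i|\le2\epsilon$. Let

$$
Q=\sum_i\mathrm E_z(\xi_i^2\mid Y_1,\dots,Y_{i-1}),\qquad\text{so that}\quad \mathrm E_zQ=v(z).
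$$

Changing $Y_k$ with $k<i$ changes $\xi_i$ by at most $4\epsilon\sum_{A\ni i,k}w_A$. It therefore changes $Q$ by at most $16\epsilon^2\sum_{A\ni k}w_A|A|\le16M\epsilon^2$.

Let $p=1+\eta$, $p^*=p/\eta$, and $c=pe^{4\epsilon}/2$. The inequality $e^y\le1+y+y^2e^{|y|}/2$ and successive conditioning give $\mathrm E_z\exp\{p(S-F-cQ)\}\le1$. By Hölder's inequality and (McD),

$$
\log\mathrm E_ze^{S-F}\le\frac1{p^*}\log\mathrm E_ze^{p^*cQ}\le c\,v(z)+C_\eta n\epsilon^4. \tag{A.3}
$$

*Step 2: smoothness in $z$.* Differentiating the product densities shows that $F$ has a bounded gradient and that

$$
|h'\nabla^2F(z)h|\le\epsilon M^2\sum_Aw_A\Big(\sum_{i\in A}|h_i|\Big)^2\le M^3\epsilon|h|^2 .
$$

Next, $v(z)$ is the sum of $w_Aw_{\tilde A}\mathrm{cov}_z(g_A,g_{\tilde A})$ over intersecting pairs $(A,\tilde A)$. When $z$ moves to $\tilde z$, each covariance changes by at most $3M\epsilon^2\sum_{i\in A\cup\tilde A}|\tilde z_i-z_i|$. The intersecting pairs whose union contains a given $i$ have total weight at most $2M$. Hence

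$$
|v(\tilde z)-v(z)|\le6M^2\epsilon^2\sqrt n\,|\tilde z-z| .
$$

*Step 3: integration over $Z$.* Let $f(x)=F(\Sigma^{1/2}x)$, $f_t(x)=\mathrm Ef(x+B_1-B_t)$, and $\sigma_F^2=\mathrm{var}\{F(Z)\}$. By Step 2, each $\nabla f_t$ is Lipschitz with constant $M^3\Lambda\epsilon\le\eta$. Itô's formula and isometry give $\mathrm E\int_0^1|\nabla f_t(B_t)|^2dt=\sigma_F^2$.

Take a control $u$ in (BD), and put $r^2=\mathrm E\int_0^1|u_t|^2dt$. Then $\mathrm E|X_t-B_t|^2\le r^2$. By Itô's formula and Cauchy–Schwarz,

$$
\mathrm Ef(X_1)-\mathrm ES=\mathrm E\int_0^1\nabla f_t(X_t)'u_t\,dt\le\sigma_Fr+\eta r^2 .
$$

Step 2 also gives

$$
c\,\mathrm Ev(\Sigma^{1/2}X_1)-c\,\mathrm Ev(Z)\le C\epsilon^2\sqrt{n\Lambda}\,r\le\eta r^2+C_\eta n\Lambda\epsilon^4 .
$$

Combine (A.3) with (BD) for $(F+cv)(\Sigma^{1/2}\,\cdot)$, and maximize $\sigma_Fr-(\tfrac12-2\eta)r^2$ over $r$. This yields

$$
\log\mathrm Ee^{S-\mathrm ES}\le c\,\mathrm Ev(Z)+\frac{\sigma_F^2}{2(1-4\eta)}+C_\eta n\Lambda\epsilon^4 .
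$$

The result follows because $c\le(1+C\eta)/2$ and $\mathrm{var}(S)=\mathrm Ev(Z)+\sigma_F^2$. ∎

**Lemma 3.** *Suppose that $\|g_A\|_p\le\beta p^\nu$ for all $A$ and $p\ge1$. Let $\eta\in(0,1)$, $\zeta\in(0,1/e]$, $\tau=\log^\nu(1/\zeta)$, and $x>0$. With probability at least $1-3e^{-x}$,*

$$
S-\mathrm ES\le\sqrt x\,\Big[(1+\eta)\sqrt{2\,\mathrm{var}(S)}+C\beta\zeta\sqrt{n\Lambda}+C_\eta\beta\tau\big\{\Lambda\sqrt x+(n\Lambda x)^{1/4}\big\}\Big].
$$

*Proof.* By scaling, take $\beta=1$. Markov's inequality with $p=4\log(1/\zeta)$ gives $\Pr(|g_A|>4e\tau)\le\zeta^4$. Write $S=S_1+S_2$, where $S_1$ uses the terms $g_A1\{|g_A|\le4e\tau\}$.

By Lemma 1, $|S_2-\mathrm ES_2|\le C(\zeta\sqrt{n\Lambda x}+\Lambda x)$ with probability at least $1-2e^{-x}$. The same lemma shows that the standard deviation $\sigma_1$ of $S_1$ is at most $\sqrt{\mathrm{var}(S)}+C\zeta\sqrt{n\Lambda}$.

For $0<\lambda\le1/(C_\eta\Lambda\tau)$, Lemma 2 and Chernoff's inequality give

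$$
S_1-\mathrm ES_1\le x/\lambda+\tfrac12(1+\eta)\lambda\sigma_1^2+C_\eta n\Lambda\tau^4\lambda^3
$$

with probability at least $1-e^{-x}$. Choose $1/\lambda=\sigma_1/\sqrt{2x}+C_\eta\Lambda\tau+\tau(n\Lambda/x)^{1/4}$ and add the two bounds. ∎

### A.2 Proof of Theorem 1

Let $R_{jk}(\theta)=\partial_{jk}\mathrm{cl}(\theta)-\mathrm E\partial_{jk}\mathrm{cl}(\theta)$. We claim that, with probability tending to one,

$$
|U_j|\le C\sqrt{n\Lambda L},\qquad |R_{jk}(\theta)|\le C\sqrt{nK\Lambda L} \tag{A.4}
$$

for all $s\in\mathcal S$, $j,k\in\bar s$, and $\theta\in\Theta_{\bar s}$. The first bound follows from Lemma 1 with $\zeta=1$ and $x=2L$, and a union bound.

For the second, choose $2^{-r}$-nets $\mathcal N_r$ of $\Theta_{\bar s}$ in the $\ell_1$ norm, for $r\ge0$, with $\log|\mathcal N_r|\le CK(L+r)$. Let $x_r=C_1K(L+r)$, with $C_1$ large in terms of $M$. Apply Lemma 1 to $R_{jk}$ on $\mathcal N_0$, with $\beta=M$ and $x=x_0$. Apply it also, with $x=x_r$, to the increments between points of $\mathcal N_r$ and $\mathcal N_{r-1}$ at distance at most $3\cdot2^{-r}$. For these increments, the third-derivative bound and Minkowski's inequality allow $\beta=3M2^{-r}$.

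Since $|\mathcal S|\le(P+1)^K$, the total failure probability is at most $\sum_{r\ge0}e^{-K(L+r)}\to0$. The function $R_{jk}$ is continuous, so telescoping along the nets bounds it by

$$
C\sum_{r\ge0}2^{-r}\big(\sqrt{n\Lambda x_r}+\Lambda x_r\big)\le C\sqrt{nK\Lambda L}.
$$

This proves (A.4). We work on that event from now on.

Let $\theta\in\Theta_{\bar s}$ and $h=\theta-\theta_0$. Taylor's formula gives

$$
\mathrm{cl}(\theta)-\mathrm{cl}(\theta_0)=U_{\bar s}'h-D(\theta)+\int_0^1(1-t)\,h'R(\theta_0+th)h\,dt .
$$

The integral is at most $CK\sqrt{nK\Lambda L}\,|h|^2$, which is at most $D(\theta)/4$ for large $n$ by Assumptions 3 and 4. Also, $U_{\bar s}'h\le M|U_{\bar s}|^2/n+D(\theta)/4$. Hence

$$
2\{\mathrm{cl}(\theta)-\mathrm{cl}(\theta_0)\}\le2U_{\bar s}'h-\tfrac32D(\theta)\le C_0K\Lambda L-D(\theta). \tag{A.5}
$$

Since $\mathrm{cl}(\hat\theta_T)\ge\mathrm{cl}(\theta_0)$ and the penalties are nonnegative, every $s\in S_-$ satisfies

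$$
\text{CL-BIC}_a(s)-\text{CL-BIC}_a(T)\ge\Delta_n-C_0K\Lambda L-(d_T^*+a\,d_T)b_n>0 .
$$

Finally, Lemma 1 gives $\mathrm{var}(U_j)\le Cn\Lambda$. Thus $d_T^*\le(M/n)\,\mathrm{trace}(V_T)\le C_0d_T\Lambda$, after enlarging $C_0$ if necessary. ∎

### A.3 Proof of Theorem 2

*Step 1: matrix bounds.* Let $s\in S_+$. Direct multiplication gives $G_s'H_sG_s=I_m$, and $G_s'H_sh=0$ for every $h$ supported on $T$. The first identity implies $|G_su|^2\le M/n$ for unit vectors $u$.

Moreover, $G_s'V_sG_s\succeq(n/M)G_s'G_s\succeq(n/M)\tilde H^{-1}$ and $\mathrm{trace}(\tilde H)\le\mathrm{trace}(H_{JJ})\le mMn$. Since $\mathrm{trace}(\tilde H^{-1})\ge m^2/\mathrm{trace}(\tilde H)$,

$$
\lambda_s\ge\bar\lambda_s\ge M^{-2}. \tag{A.6}
$$

*Step 2: the scores.* We show that

$$
\max_{s\in S_+}\frac{|G_s'U_s|^2}{2m(\lambda_s+a)\log P}\le1+o_p(1). \tag{A.7}
$$

Fix $\eta\in(0,1/2)$ and a unit vector $u\in\mathbb R^m$. The variable $u'G_s'U_s$ has the form (A.1), with mean zero and variance at most $\lambda_s$. Since $|G_su|_1\le\sqrt{MK/n}$, Lemma 3 applies with $\beta^2=M^3K/n$.

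Take $x=(1+\eta)m\log P$ and $\zeta=\eta/(eK\Lambda)$. Then $\tau^2\le C_\eta K\log^{2\nu}(e\Lambda)$ and $\tau^4\le C_\eta K\Lambda$, so

$$
\beta\zeta\sqrt{n\Lambda}\le C\eta,\qquad \beta^2\tau^2\Lambda^2x\le C_\eta\delta_n,\qquad \beta^4\tau^4n\Lambda x\le C_\eta\delta_n .
$$

By (A.6) and $\delta_n=o(1+a)$, with probability at least $1-3e^{-x}$,

$$
u'G_s'U_s\le\{1+C\eta+o(1)\}\sqrt{2m(\lambda_s+a)\log P},
$$

where the $o(1)$ term is uniform in $s$ and $u$.

The unit sphere has an $\eta$-net with at most $(3/\eta)^m$ points, and the maximum of $u'G_s'U_s$ over this net is at least $(1-\eta)|G_s'U_s|$. At most $P^m$ models have $m$ extra parameters. The total failure probability is therefore at most $3\sum_{m\ge1}(3P^{-\eta}/\eta)^m\to0$. Since $\eta$ is arbitrary, (A.7) follows.

*Step 3: the likelihood ratio.* Work on the event (A.4). For $s\in S_+\cup\{T\}$, (A.5) gives $D(\hat\theta_s)\le C_0K\Lambda L$, and hence

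$$
|\hat\theta_s-\theta_0|_1\le CK\sqrt{\Lambda L/n}\to0 .
$$

In particular, $\hat\theta_T$ is interior to $\Theta_T$. For $\theta\in\Theta_s$ and $j,k\in s$, (A.4) and Assumption 2 give

$$
|\partial_{jk}\mathrm{cl}(\theta)+(H_s)_{jk}|\le C\sqrt{nK\Lambda L}+Mn|\theta-\theta_0|_1 . \tag{A.8}
$$

On the segment from $\hat\theta_T$ to $\hat\theta_s$, the matrix $\nabla_s^2\mathrm{cl}+H_s$ thus has operator norm at most $CK^2\sqrt{n\Lambda L}=o(n)$.

Let $g=\nabla_s\mathrm{cl}(\hat\theta_T)$, whose $T$ coordinates vanish. Expanding about $\hat\theta_T$ and maximizing the resulting quadratic upper bound gives, uniformly in $s\in S_+$,

$$
2\{\mathrm{cl}(\hat\theta_s)-\mathrm{cl}(\hat\theta_T)\}\le\{1+o(1)\}\,g'H_s^{-1}g=\{1+o(1)\}\,|G_s'g|^2 . \tag{A.9}
$$

Write $h=\hat\theta_T-\theta_0$ and $g=U_s-H_sh+r$. By Step 1, $G_s'g=G_s'U_s+G_s'r$. If $T$ is empty, then $r=0$. Otherwise, the first inequality in (A.5) gives $|h|\le C|U_T|/n$. As $\mathrm E|U_T|^2\le Cd_Tn\Lambda$, we have $|h|_1=O_p(d_T\sqrt{\Lambda/n})$. By (A.8),

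$$
\max_{s\in S_+}\max_{j\in s}r_j^2\le C\big(nK\Lambda L|h|_1^2+n^2|h|_1^4\big)=O_p\{\Lambda^2(Kd_T^2L+d_T^4)\}.
$$

Now $|G_s'r|^2\le(M/n)\,d_s\max_jr_j^2$ and $d_s\le2md_T$. Therefore

$$
\max_{s\in S_+}|G_s'r|^2/m=O_p\{\Lambda^2(Kd_T^3L+d_T^5)/n\}=O_p(\delta_nL). \tag{A.10}
$$

*Step 4: comparison with the penalty.* The penalty of $s$ exceeds that of $T$ by $m(\bar\lambda_s+a)b_n$. We have $\lambda_s+a\le\varpi_n(\bar\lambda_s+a)$. Also, $b_n\ge L/2$ for large $n$, by (5) and $\gamma\ge0$. Combining (A.6), (A.7), (A.9), and (A.10),

$$
\max_{s\in S_+}\frac{2\{\mathrm{cl}(\hat\theta_s)-\mathrm{cl}(\hat\theta_T)\}}{m(\bar\lambda_s+a)b_n}\le\frac{2\varpi_n\log P}{b_n}+o_p(1).
$$

By (5), the right side is below one with probability tending to one. For the last assertion, $P=O(n^\kappa)$ implies $\liminf b_n/(2\log P)\ge\gamma+1/(2\kappa)$. ∎

### A.4 Proof of Proposition 1

Let $k=\lfloor\Lambda\rfloor$ and form $N=\lfloor n/k\rfloor$ clusters of size $k$, so that $\log P=o(N)$. Any remaining units form one further cluster and have zero covariates.

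By Hoeffding's inequality, two random sign vectors of length $N$ have inner product larger than $N/2$ in absolute value with probability at most $2e^{-N/8}$. For large $n$, there are thus $P$ sign vectors for which no pair has this property. Use them as covariates that are constant within clusters. The Gram matrix of any two covariates then has eigenvalues at least $kN/2\ge n/4$.

In Section 4.1, let $\varepsilon_i=Z_i+e_i$, where $Z_i$ is shared within the cluster. The cluster effects and the $e_i$ are independent $N(0,1/2)$. Let $\Theta=[-1,1]^P$, and let $\mathcal S$ consist of the singletons. In the $j$th model, coordinate $j$ of $\theta_0$ is $\beta=\{\log P/(2N)\}^{1/2}$ and the others vanish. Assumptions 1–4 hold with an absolute $M$, and

$$
\Delta_n\ge n\beta^2/M\ge\Lambda\log P/(4M).
$$

The Kullback–Leibler divergence of the law of $X\theta_0+\varepsilon$ from that of $\varepsilon$ is $N\beta^2k/(k+1)\le\tfrac12\log P$. The mutual information between a uniformly chosen $j$ and the data is therefore at most $\tfrac12\log P$. By Fano's inequality, the average error probability is at least $\tfrac12-\log2/\log P$. ∎

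### A.5 Proof of Theorem 3

The construction uses the observation of Erdős and Rényi (1970) that the largest of exponentially many short sums depends on the whole Cramér transform of the summands.

*Step 1: the cluster effect.* Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1/2$ on $[1,\infty)$. For $t\ge1$ and $\xi\sim N(0,1)$, put

$$
W=\chi(\xi-t),\qquad h(z)=\chi(z-t)-\mathrm EW,\qquad \pi=\Pr(\xi>t)<1/3 .
$$

Then $|h|\le1/2$ and $\sigma^2:=\mathrm Eh(\xi)^2\le\pi$. Hölder's inequality gives $\mathrm EW\,\mathrm EW^2\le\pi\mathrm EW^3$, so

$$
\kappa_3:=\mathrm Eh(\xi)^3\ge(1-3\pi)\mathrm EW^3>0 .
$$

Let $I(x)=\sup_\lambda\{\lambda x-\log\mathrm Ee^{\lambda h(\xi)}\}$. Since $h>1/4$ on $[t+1,\infty)$, we have $I(1/4)\le-\log\Pr(\xi>t+1)$. In both parts of the theorem, we can arrange that some $x\in(0,1/4]$ satisfies

$$
x^2>\Gamma\{\sigma^2I(x)+I(x)^2/c\}. \tag{A.11}
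$$

For (i), take $t=1$. The expansion $I(x)=x^2/(2\sigma^2)-\kappa_3x^3/(6\sigma^6)+O(x^4)$ gives (A.11) for $\Gamma=2$ and a small $x>0$. The inequality is strict, so it holds for some $\Gamma>2$. For (ii), take $x=1/4$. Since $\sigma^2I(1/4)\to0$ as $t\to\infty$, it suffices to choose $t$ and then $c$ large.

Choose $y>I(x)$ so that (A.11) still holds with $y$ in place of $I(x)$. For an integer $g$, let $N=\lceil e^{gy}\rceil$. Let $\mu$ be the expected maximum of $N$ independent sums, each of $g$ independent copies of $h(\xi)$.

By Cramér's theorem, each sum is at least $gx$ with probability $e^{-gI(x)+o(g)}$. The maximum is therefore at least $gx$ with probability tending to one as $g\to\infty$. Since $h$ is bounded, $\liminf\mu/g\ge x$. Fix $g$, not depending on $n$, such that $\mu>0$ and

$$
\mu^2>\Gamma\{\sigma^2g\log N+(\log N)^2/c\}. \tag{A.12}
$$

*Step 2: the model.* Let $k=\lfloor\Lambda\rfloor$ and $q=\lfloor\log P/\log N\rfloor$. The hypotheses imply that $\Lambda\to\infty$, $q\to\infty$, $kq=o(n)$, and $n=o(k^2q^2)$.

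Form an array with $q$ rows and $N$ cells per row, and place $g$ clusters of $k$ units in each cell. This uses $o(n)$ units. The units of a cluster share a standard normal $Z_i$, independently across clusters. Given $Z$, they are independent signs with means $h(Z_i)$. All other units are independent fair signs. Assumption 1 holds, because $h$ has two bounded derivatives and the integral in (3) equals

$$
1+\frac{\{h(\tilde z)-h(z)\}^2}{1-h(z)^2}.
$$

For each of the $N^q\le P$ ways to choose one cell per row, define a covariate equal to $1$ on the chosen cells and $0$ on the other cells. Any remaining covariates vanish on the array. Outside the array, all covariates take arbitrary fixed values in $\{-1,1\}$. Let $\Theta=[-1,1]^P$, let $\mathcal S$ consist of $\emptyset$ and the singletons, and set

$$
\mathrm{cl}(\theta)=\sum_i\{Y_ix_i'\theta-\log(2\cosh x_i'\theta)\}.
$$

Each $Y_i$ is marginally a fair sign, so this marginal model is correct with $\theta_0=0$. For large $n$,

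$$
n/2\le H_j=\sum_ix_{ij}^2\le n,\qquad n/2\le V_j\le n+\sigma^2gqk^2 .
$$

On $\Theta_{\{j\}}$ we have $D(\theta)=H_j\log\cosh\theta_j\ge n\theta_j^2/6$, and the first three derivatives of each summand are bounded. Thus Assumptions 2–4 hold with $\nu=0$. Also $\varpi_n=1$, since $m=1$ for every over-fitting model.

*Step 3: over-fitting.* In each row, choose the cell whose $g$ clusters have the largest sum of values of $h$. Let $\hat\jmath$ be the corresponding covariate, which depends only on $Z$. Given $Z$, the score $U_{\hat\jmath}$ has variance at most $n$. By the law of large numbers, its conditional mean is $kq\{\mu+o_p(1)\}$. Hence $U_{\hat\jmath}/(kq)\to\mu$ in probability.

On the other hand, uniformly in $j$,

$$
\frac{(V_j+aH_j)b_n}{k^2q^2}\le\frac{\Gamma\{n(1+a)+\sigma^2gqk^2\}\log P}{k^2q^2}\le\Gamma\Big\{\frac{(\log N)^2}{c}+\sigma^2g\log N\Big\}+o(1).
$$

By (A.12), $U_{\hat\jmath}^2>(V_{\hat\jmath}+aH_{\hat\jmath})b_n$ with probability tending to one. Evaluate $\mathrm{cl}$ at $\theta_{\hat\jmath}=U_{\hat\jmath}/H_{\hat\jmath}\in[-1,1]$ and use $\log\cosh u\le u^2/2$. On the same event,

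$$
2\{\mathrm{cl}(\hat\theta_{\{\hat\jmath\}})-\mathrm{cl}(0)\}\ge U_{\hat\jmath}^2/H_{\hat\jmath}>(d_{\{\hat\jmath\}}^*+a)\,b_n .
$$

The criterion therefore prefers $\{\hat\jmath\}$ to $T$. ∎
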